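\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\C{\mathcal{C}}
\def\S{\mathcal{S}}
\def\T{\mathcal{T}}
\def\X{\mathcal{X}}
\def\x{\mathbf{x}}
\def\p{\mathbf{p}}
\def\sP{\mathsf{P}}
\def\sT{\mathsf{T}}
\def\KL{D_{\mathrm{KL}}}

\begin{document}

\title{\LARGE \bf A Short Proof of Likelihood Convergence for\\ Probabilistic Finite-State Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The deletion-channel scheme of Asoodeh, Huang, and Chattopadhyay rests on one theorem: when a two-state automaton scores the output of another, the normalized negative log-likelihood converges almost surely to an entropy rate plus a KL divergence. We prove this theorem, together with the formulas for both quantities, from one linear equation and a second-moment bound. No ergodic theorem is used. We then extend the argument to all strongly connected automata, with an exponential deviation bound.
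\end{abstract}

\section{Introduction}
A deletion channel drops each input symbol independently and does not tell the receiver where the losses occurred \cite{Mitz}. Markov inputs suit this channel because the surviving symbols again form a Markov chain \cite{DG,VTR}. Asoodeh, Huang, and Chattopadhyay \cite{AHC} use this property against an adversary who can raise the deletion probability. Each message is assigned a probabilistic finite-state automaton (PFSA), the sender transmits a sample from it, and the receiver compares likelihoods. Their decoder and their tamper test both depend on \cite[Theorem 7]{AHC}: if $g$ and $g'$ lie in the two-state class M2 and $g$ generates $\x$, then with probability one
\begin{equation}\label{eq:main}
-\frac1n\log p_{g'}(\x^n)\longrightarrow H(g)+\KL(g\|g').
\end{equation}

The proof in \cite{AHC} treats the two summands separately. It uses the Shannon--McMillan--Breiman theorem for the first and the convergence of transition frequencies for the second, and it identifies the limit through a divergence formula derived in an appendix. The shortest alternative we know applies the ergodic theorem for Markov chains to consecutive pairs and quotes the Markov divergence formula \cite{RAC}. That leaves the whole convergence statement inside the cited theorem, whose usual proof requires the strong Markov property, mean return times, and the strong law for excursions \cite[Theorem 1.10.2]{Norris}.

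The proof given here needs none of these results. We add to the cost of each symbol a multiple of the increment $x_i-x_{i-1}$, chosen so that the expected cost is the same in both states. The added terms telescope, leaving a linear term plus uncorrelated noise. This one identity yields the almost sure limit, the existence of both rates, and their closed forms.

The two devices involved are classical. Correcting a sum by a telescoping term is Gordin's method \cite{Gordin}, and passing to the subsequence of squares is Rajchman's \cite[Theorem 5.1.2]{Chung}. The closest arguments are those of Glynn and Ormoneit \cite{GO} and Moulos \cite{Moulos}, who control martingales for Markov chains through a Doeblin condition and through hitting times, respectively. In M2, that work reduces to choosing a single number.

Since the entropy and divergence formulas of \cite[Theorems 4 and 6]{AHC} are also discussed there for larger automata, we treat the general case as well. The entropy formula goes back to Shannon \cite{Shannon}. Divergence formulas appear in Aguirre \cite{Aguirre}, for machines with a common transition structure, and in Huang and Chattopadhyay \cite{HC}, who also discuss likelihood convergence beyond M2. We show that outside M2 the formula of \cite{AHC} must be minimized over the absorbing components of the product automaton.

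Section~\ref{sec:pfsa} collects the definitions, and Section~\ref{sec:del} recalls what deletion does to a PFSA. Section~\ref{sec:conv}, which depends only on Section~\ref{sec:pfsa}, proves \eqref{eq:main} and states its extension. Section~\ref{sec:app} returns to decoding and tamper detection.

\noindent\textit{\underline{Notation}}
Logarithms are natural, $\bar a=1-a$, and $0\cdot\infty=0$. The first $n$ symbols of $\x$ form the word $\x^n$. Applied to probability vectors, $H$ and $\KL$ are the usual entropy and divergence, with binary versions $h_b(a)$ and $d_b(a\|a')$.

\section{Probabilistic Finite-State Automata}\label{sec:pfsa}
\begin{definition}[PFSA]
A PFSA $g=(\S,\X,\sT_g,\sP_g)$ has a finite state set $\S$ and a finite alphabet $\X$. In state $s$ it emits $x$ with probability $\sP_g(s,x)$ and then moves to $\sT_g(s,x)$, where $\sT_g:\S\times\X\to\S$.
\end{definition}

All our machines are \emph{strongly connected}: any state can reach any other by moves of positive probability. The state chain therefore has a unique stationary distribution $\p_g$, whose entries are positive. We write $\x\leftarrow g$ when $\x=x_1x_2\dots$ is emitted from an initial state $s_0\sim\p_g$. If $p_g(\x^n|s)$ is the probability of emitting $\x^n$ from $s$, then
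\begin{equation}\label{eq:mix}
p_g(\x^n)=\sum_{s\in\S}\p_g(s)\,p_g(\x^n|s).
\end{equation}

\begin{definition}[Class M2]
For $\mu,\nu\in(0,1)$, the machine $g_{(\mu,\nu)}$ has $\S=\X=\{0,1\}$, $\sT(s,x)=x$, $\sP(0,0)=\mu$, and $\sP(1,0)=\nu$. These machines form the class M2.
\end{definition}

The state of an M2 machine is its last symbol, so $p_g(\x^n)=p_g(x_1)\prod_{i=2}^n\sP_g(x_{i-1},x_i)$.

\begin{definition}[Rates and likelihood]
For machines $g,g'$ on the same alphabet, set
\[
H_n(g)=-\sum_{\x^n}p_g(\x^n)\log p_g(\x^n),\qquad
D_n(g\|g')=\sum_{\x^n}p_g(\x^n)\log\frac{p_g(\x^n)}{p_{g'}(\x^n)}.
\]
The entropy rate $H(g)$ and the divergence $\KL(g\|g')$ are the limits of $H_n(g)/n$ and $D_n(g\|g')/n$. The normalized negative log-likelihood is
\[
L(g',\x^n)=-\frac1n\log p_{g'}(\x^n)=-\frac1n\sum_{i=1}^n\log p_{g'}(x_i|\x^{i-1}).
\]
\end{definition}

We do not assume that the two limits exist. Their existence will come from the following identity, which is immediate from the definitions when $\x\leftarrow g$:
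\begin{equation}\label{eq:mean}
\E L(g',\x^n)=\frac1nH_n(g)+\frac1nD_n(g\|g').
\end{equation}

\section{PFSAs under Deletion}\label{sec:del}
Let $\mathsf W(\delta)$ be the channel with deletion probability $\delta\in[0,1)$. For use in Section~\ref{sec:app}, we repeat the calculation of \cite[Theorem 1]{AHC}. Let $\Gamma_x(s,s')$ be the probability that $g$, in state $s$, emits $x$ and moves to $s'$, and let $P=\sum_x\Gamma_x$. Each output symbol arises from some number $j\geq0$ of deletions followed by one retention, and these numbers are independent of each other and of the source. The output is therefore generated by the matrices $\sum_{j\ge0}\bar\delta\delta^jP^j\Gamma_x=\bar\delta(I-\delta P)^{-1}\Gamma_x$.

For $g=g_{(\mu,\nu)}$, put $\alpha=\mu-\nu$ and let $\Pi$ have both rows equal to $\p_g=(\nu,\bar\mu)/(\bar\mu+\nu)$. Then $P=\Pi+\alpha(I-\Pi)$ and $\Pi^2=\Pi$, so $P^j=\Pi+\alpha^j(I-\Pi)$. The output is thus the stationary Markov chain with the positive transition matrix
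\begin{equation}\label{eq:del}
\sum_{j\ge0}\bar\delta\delta^jP^{j+1}=\Pi+\alpha_\delta(I-\Pi),\qquad \alpha_\delta=\frac{\bar\delta\alpha}{1-\delta\alpha}.
\end{equation}
We call the corresponding M2 machine $g(\delta)$. It determines $\Pi$ and $\alpha$, so distinct machines remain distinct after deletion.

\section{Convergence of the Likelihood}\label{sec:conv}

\subsection{A second-moment bound}
\begin{lemma}[Rajchman]\label{lem:sq}
Suppose $|Z_i|\le B$ and $\E[Z_i\mid Z_1,\dots,Z_{i-1}]=0$ for all $i$. Then $M_n=Z_1+\dots+Z_n$ satisfies $\E M_n^2\le B^2n$, and $M_n/n\to0$ with probability one.
\end{lemma}
\begin{proof}
The cross terms in $\E M_n^2$ vanish, which gives the bound. Hence $\sum_k(M_{k^2}/k^2)^2$ has finite mean, and its terms tend to zero almost surely. For $k^2\le n<(k+1)^2$ we have $|M_n|/n\le(|M_{k^2}|+2kB)/k^2$.
\end{proof}

\subsection{The main theorem}
\begin{theorem}[{\cite[Theorem 7]{AHC}}, with the closed forms]\label{thm:main}
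Let $g=g_{(\mu,\nu)}$, $g'=g_{(\mu',\nu')}$, and $\x\leftarrow g$. The rates exist and are given by
\begin{equation}\label{eq:forms}
H(g)=\frac{\nu h_b(\mu)+\bar\mu h_b(\nu)}{\bar\mu+\nu},\qquad
\KL(g\|g')=\frac{\nu d_b(\mu\|\mu')+\bar\mu d_b(\nu\|\nu')}{\bar\mu+\nu}.
\end{equation}
With probability one, $L(g',\x^n)\to H(g)+\KL(g\|g')$.
\end{theorem}
\begin{proof}
Given a past ending in $x_{i-1}=0$ or $x_{i-1}=1$, the cost $-\log\sP_{g'}(x_{i-1},x_i)$ has mean
\[
r_0=h_b(\mu)+d_b(\mu\|\mu')\qquad\text{or}\qquad r_1=h_b(\nu)+d_b(\nu\|\nu'),
\]
while the increment $x_i-x_{i-1}$ has mean $\bar\mu$ or $-\nu$. Choose $\kappa$ with $r_0+\kappa\bar\mu=r_1-\kappa\nu$. The common value is $c=(\nu r_0+\bar\mu r_1)/(\bar\mu+\nu)$. The bounded variables $Z_1=0$ and
\[
Z_i=-\log\sP_{g'}(x_{i-1},x_i)+\kappa(x_i-x_{i-1})-c,\qquad i\ge2,
\]
then have mean zero given the past. Summing them gives
\begin{equation}\label{eq:key}
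nL(g',\x^n)=(n-1)c+M_n-\kappa(x_n-x_1)-\log p_{g'}(x_1).
\end{equation}
The last two terms are bounded, so $L(g',\x^n)\to c$ almost surely by Lemma~\ref{lem:sq}.

Taking expectations in \eqref{eq:key} and using \eqref{eq:mean}, we also get $(H_n(g)+D_n(g\|g'))/n\to c$. The case $g'=g$ is the first formula in \eqref{eq:forms}. Subtracting it gives the second and shows that $c=H(g)+\KL(g\|g')$.
\end{proof}

This completes the proof of \eqref{eq:main}. What follows consists of an extension and applications.

\subsection{Arbitrary PFSAs}
In general the output does not reveal the state, and we follow both machines at once.

\begin{definition}[Synchronous composition \cite{AHC}]
Let $g$ and $g'$ have state sets $\S$ and $\T$ and a common alphabet. Their composition is the Markov chain on $\S\times\T$ which, from $(s,t)$, draws $x\sim\sP_g(s,\cdot)$ and moves to $(\sT_g(s,x),\sT_{g'}(t,x))$. An \emph{absorbing component} $\C$ is a closed communicating class of this chain. With $\p_\C$ its stationary distribution, set
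\[
d(\C)=\sum_{(s,t)\in\C}\p_\C(s,t)\,\KL\big(\sP_g(s,\cdot)\,\|\,\sP_{g'}(t,\cdot)\big)\in[0,\infty].
\]
\end{definition}

\begin{theorem}\label{thm:gen}
For any strongly connected $g,g'$ on the same alphabet, the rates exist and are given by
\begin{equation}\label{eq:genforms}
H(g)=\sum_{s\in\S}\p_g(s)H\big(\sP_g(s,\cdot)\big),\qquad \KL(g\|g')=\min_\C d(\C).
\end{equation}
If $\x\leftarrow g$, then \eqref{eq:main} holds with probability one. If the divergence is finite, there are constants $A,B$, depending only on $g$ and $g'$, such that for all $n\geq1$ and $\varepsilon>0$
\begin{equation}\label{eq:tail}
\Pr\Big(\big|L(g',\x^n)-H(g)-\KL(g\|g')\big|>\varepsilon+\frac An\Big)\le2|\T|\,e^{-n\varepsilon^2/(2B^2)}.
\end{equation}
\end{theorem}
\begin{proof}
The argument is deferred to the Appendix.
\end{proof}

\begin{remark}
The formula in \cite[Theorem 6]{AHC} is $\KL(g\|g')=d(\C)$ with $\C$ an arbitrary absorbing component. Theorem~\ref{thm:gen} recovers it whenever the component is unique, as it is in M2. In general the minimum is needed. Take $g'=g$ with $\S=\X=\{0,1\}$, $\sT(s,x)=s+x \bmod 2$, $\sP(0,1)=1/3$, and $\sP(1,1)=2/3$. Then $\C=\{(0,1),(1,0)\}$ is an absorbing component with $d(\C)=\frac13\log2$, although $\KL(g\|g)=0$.
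\end{remark}

\section{Decoding and Tamper Detection}\label{sec:app}
Fix finitely many distinct machines $g_m\in\mathrm{M2}$, one for each message. To send $m$, the encoder transmits $n$ symbols generated by $g_m$. Over $\mathsf W(\delta')$ with $\delta'<1$, the received word $\x^N$ is a prefix of a sequence $\x\leftarrow g_m(\delta')$, and $N\to\infty$ almost surely as $n\to\infty$. For a receiver who expects $\mathsf W(\delta)$, Theorem~\ref{thm:main} gives, with probability one,
\begin{equation}\label{eq:score}
L(g_j(\delta),\x^N)\to H(g_m(\delta'))+\KL\big(g_m(\delta')\,\|\,g_j(\delta)\big)\qquad\text{for every }j.
\end{equation}

\subsection{Decoding}
When $\delta'=\delta$, formula \eqref{eq:forms} shows that the divergence in \eqref{eq:score} vanishes only for $j=m$. Almost surely, the decoder $\arg\min_jL(g_j(\delta),\x^N)$ of \cite{AHC} is therefore correct for all large $n$.

\subsection{Tamper detection}
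Detection uses the following fact, which is proved in \cite[Theorem 5]{AHC} by differentiation.

\begin{corollary}\label{cor:mono}
If $g=g_{(\mu,\nu)}$ with $\mu\ne\nu$, then $H(g(\delta))$ is strictly increasing in $\delta$.
\end{corollary}
\begin{proof}
Let $\phi(\theta)$ be the $\p_g$-average of the row entropies of $\Pi+\theta(I-\Pi)$, on the interval where this matrix is stochastic. By \eqref{eq:del} and \eqref{eq:forms}, $H(g(\delta))=\phi(\alpha_\delta)$. The function $\phi$ is strictly concave, and $\phi(\theta)\le H(\p_g)=\phi(0)$ because the rows average to $\p_g$. As $\delta$ grows, $\alpha_\delta=\alpha/(1+\bar\alpha\delta/\bar\delta)$ moves strictly toward $0$ without changing sign.
\end{proof}

Suppose now that every $g_m$ has $\mu\neq\nu$ and that all the rates $H(g_m(\delta))$ equal one value $H_*$. This can be arranged for any number of messages: choose distinct stationary distributions and tune each $\alpha$, noting that $\phi(\alpha_\delta)$ covers $(0,H(\p_g))$ as $\alpha$ ranges over $(0,1)$. For a margin $\eta\in(0,\bar\delta)$, let
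\[
\tau=\tfrac12\min_m\big(H(g_m(\delta+\eta))-H_*\big)>0,
\]
and raise an alarm when $\min_jL(g_j(\delta),\x^N)>H_*+\tau$. By \eqref{eq:score} and Corollary~\ref{cor:mono}, this minimum tends to $H_*$ if $\delta'=\delta$, and to at least $H_*+2\tau$ for each fixed $\delta'\in[\delta+\eta,1)$. The probabilities of a false alarm and of a missed attack thus tend to zero. This test uses a single received word, whereas \cite[Algorithm 1]{AHC} takes a vote over several.

\section{Conclusion and Future Work}
We obtained the likelihood theorem of \cite{AHC} and its two closed forms from the identity \eqref{eq:key} and a second moment. The same method gives \eqref{eq:tail}, a convergence rate for general PFSAs as requested in the conclusion of \cite{AHC}. Two matters are left untreated:
\begin{itemize}
\item We have not optimized the constants in \eqref{eq:tail} or used them to select the message machines.
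\item Outside M2, deletion usually makes the state transitions nondeterministic, and Theorem~\ref{thm:gen} does not cover such machines.
\end{itemize}

\section*{Appendix: Proof of Theorem~\ref{thm:gen}}
Let $R$ be the transition matrix of the composition, and define
\[
\ell(t,x)=-\log\sP_{g'}(t,x),\qquad r(s,t)=\sum_x\sP_g(s,x)\ell(t,x),\qquad
c_\C=\sum_{u\in\C}\p_\C(u)r(u),\qquad c=\min_\C c_\C.
\]
We show that $L(g',\x^n)\to c$ almost surely and that $\E L(g',\x^n)\to c$, and then we identify $c$. In the first two steps we assume that $\ell$ is finite.

\smallskip
\noindent\emph{Step 1: the telescoping term.}
The number $\kappa$ is replaced by a solution $v:\S\times\T\to\mathbb R$ of a Poisson equation, as in average-cost dynamic programming \cite{Puterman}:
\begin{equation}\label{eq:poisson}
r+Rv-v=\begin{cases}c_\C&\text{on each absorbing component }\C,\\ c&\text{elsewhere.}\end{cases}
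\end{equation}
To solve it, first restrict to a component $\C$. A function fixed by $R$ is constant there, because its maximum propagates along edges. So $I-R$ has rank $|\C|-1$ on $\C$, and its range consists of all functions of $\p_\C$-mean zero, including $r-c_\C$. This defines $v$ on the components. Every remaining state can reach a component, so the block $R_0$ of $R$ on those states satisfies $R_0^k\to0$. Hence $I-R_0$ is invertible, and the remaining equations determine the remaining values of $v$.

\smallskip
\noindent\emph{Step 2: the estimate.}
Let $s_0,s_1,\dots$ be the states of $g$ as it emits $\x$. For each $t\in\T$, put $t_0=t$, $t_i=\sT_{g'}(t_{i-1},x_i)$, and $u_i=(s_i,t_i)$. Given $s_0$ and $\x^{i-1}$, the variable
\[
Y_i=\ell(t_{i-1},x_i)+v(u_i)-v(u_{i-1})
\]
has mean $(r+Rv-v)(u_{i-1})$, which is at least $c$ by \eqref{eq:poisson}. Subtract this conditional mean from $Y_i$, and let $M_n^t$ be the sum of the first $n$ differences. Lemma~\ref{lem:sq} applies to each $M_n^t$ with a common bound $B>0$. With $V=\max v-\min v$, summing gives
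\begin{equation}\label{eq:lower}
-\log p_{g'}(\x^n|t)\ge nc+M_n^t-V\qquad\text{for every }t\in\T.
\end{equation}

Now fix a component with $c_\C=c$. Its projection on $\S$ is nonempty and closed under the moves of $g$, so it is all of $\S$. We may therefore pick $t^*$, depending on $s_0$, with $(s_0,t^*)\in\C$. From this start the chain stays in $\C$ and every conditional mean equals $c$, so
\begin{equation}\label{eq:upper}
-\log p_{g'}(\x^n|t^*)\le nc+M_n^{t^*}+V.
\end{equation}
By \eqref{eq:mix}, $\p_{g'}(t^*)\,p_{g'}(\x^n|t^*)\le p_{g'}(\x^n)\le\max_tp_{g'}(\x^n|t)$. With $A=V-\log\min_t\p_{g'}(t)$, we conclude that
\begin{equation}\label{eq:sandwich}
\big|nL(g',\x^n)-nc\big|\le A+\max_{t\in\T}|M_n^t|.
\end{equation}
Lemma~\ref{lem:sq} now gives $L(g',\x^n)\to c$ almost surely and $\E|L(g',\x^n)-c|\le A/n+|\T|B/\sqrt n$.

\smallskip
\noindent\emph{Step 3: zero probabilities.}
Replace each infinite value of $\ell$ by a positive integer $K$, and carry out the construction with these costs, obtaining constants $c_\C^K$ and $c^K$. Costs have only decreased, so \eqref{eq:lower} holds with $c^K$ in place of $c$. If $c_\C<\infty$, no move of positive probability from a state of $\C$ is affected, and $c_\C^K=c_\C$. Otherwise $c_\C^K\to\infty$ as $K\to\infty$.

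If $c<\infty$, fix $K$ so large that $c^K=c$. A component with $c_\C=c$ keeps its original costs, so \eqref{eq:upper} and \eqref{eq:sandwich} still hold. If $c=\infty$, then \eqref{eq:lower} gives
\[
nL(g',\x^n)\ge nc^K-V-\max_t|M_n^t|.
\]
By Lemma~\ref{lem:sq}, $\liminf L(g',\x^n)\ge c^K$ almost surely and $\liminf\E L(g',\x^n)\ge c^K$. Letting $K\to\infty$ shows that both limits are infinite.

\smallskip
\noindent\emph{Step 4: the value of the limit.}
We have $r(s,t)=H(\sP_g(s,\cdot))+\KL(\sP_g(s,\cdot)\|\sP_{g'}(t,\cdot))$. The first marginal of each $\p_\C$ is stationary for $g$ and hence equals $\p_g$. By \eqref{eq:mean},
\[
\frac1nH_n(g)+\frac1nD_n(g\|g')\to c=\sum_{s\in\S}\p_g(s)H\big(\sP_g(s,\cdot)\big)+\min_\C d(\C).
\]
When $g'=g$, the diagonal is an absorbing component with $d(\C)=0$, and we obtain the first formula in \eqref{eq:genforms}. Subtracting it gives the second, so $c=H(g)+\KL(g\|g')$.

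Finally, the Azuma--Hoeffding inequality \cite{Azuma} states that $\Pr(|M_n|\ge n\varepsilon)\le2e^{-n\varepsilon^2/(2B^2)}$ under the hypotheses of Lemma~\ref{lem:sq}. Applying it to each $M_n^t$ in \eqref{eq:sandwich} proves \eqref{eq:tail}, the only claim for which this inequality is needed. \hfill$\square$

\end{document}
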